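\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf E}
\newcommand{\F}{\mathsf F}
\newcommand{\K}{\mathsf K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Coefficient Constrained Generator Matrices of\\Gabidulin Codes in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over an extension $\E/\F$ of degree $m$, each entry of a generator matrix of an $[n,k]$ Gabidulin code consists of $m$ coefficients from $\F$. It is known which sets of entries can be required to vanish. We ask which sets of individual coefficients can. We show that for random evaluation points and a random basis, a pattern is attainable if and only if the GM--MDS condition holds twice: once for the coefficients, and once for the entries that vanish entirely. This is proved in characteristic zero for all patterns when $m\geq(k+1)k^3n$, and for evenly spread patterns of any length $n\leq m$ when $m\geq(k+1)k^4$.

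The proof studies how a dependence among the rows would change with the basis, and it yields a randomized construction. We also show that over any sufficiently large field, every linear maximum rank distance code of $m\times n$ matrices becomes an MDS code of length $mn$ after a change of basis. As a result, one optimal set of Gabidulin measurements determines both low-rank matrices and sparse matrices.
\end{abstract}

\section{Introduction}
Gabidulin codes~\cite{del,gab} attain the Singleton bound in the rank metric, and they can be defined over every cyclic Galois extension $\E/\F$~\cite{alr}. They have two descriptions. Algebraically, a codeword is a vector of length $n$ over $\E$. In applications, a basis of $\E$ is fixed, and the codeword is the $m\times n$ matrix over $\F$ that lists the coefficients of its entries.

Support constraints have so far been studied in the first description. The GM--MDS theorem, conjectured in~\cite{dau} and proved in~\cite{lov,yh1}, states that a Reed--Solomon generator matrix can have any prescribed zeros, provided that every $\ell$ rows share at most $k-\ell$ of them. The same holds for Gabidulin codes over finite fields~\cite{yh2} and, by Yildiz, Raviv and Hassibi~\cite{yrh}, in characteristic zero. Later work extended the theorem to polynomial codes~\cite{bdg}, replaced the zero sets by $\F$--subspaces of $\F^n$~\cite{gxyz}, and replaced Gabidulin codes by random puncturings of arbitrary maximum rank distance (MRD) codes~\cite{zul}. In all these results, the constraints on a row are $\E$--linear and do not depend on the basis.

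In this paper we pose the problem in the second description, where any single coefficient of any entry may be required to vanish. Such a constraint is only $\F$--linear, while the rows must still be independent over $\E$. Two obstructions arise. A set of rows may share too many zero coefficients to be independent over $\F$, or too many zero entries to be independent over $\E$. We prove that for a general code and basis there is no other obstruction, under a polynomial lower bound on $m$. Thus each row can have $mk-1$ zero coefficients, and they need not be grouped into whole entries. We do not know whether the bound on $m$ can be lowered to $m\geq n$.

For a single row, the question concerns the Hamming distance of the expanded code. Guo and Fu~\cite[Prop.~3]{gf} observed that this distance lies between $n-k+1$ and $m(n-k)+1$, and that a suitable basis gives the smaller value. We show that a general basis gives the larger one, for every linear MRD code and all $n\leq m$. This has a consequence for low-rank matrix recovery with Gabidulin codes~\cite{mpb}: the $2rm$ measurements that determine the matrices of rank $r$ also determine the matrices with $rm$ nonzero entries.

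Section~\ref{sec:setup} defines the problem, and Section~\ref{sec:main} states the results. Section~\ref{sec:more} collects four lemmas on linear relations between codewords, from which the theorems are derived in Section~\ref{sec:proofs}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. Vectors are rows, and $w_u$ is row $u$ of a matrix $w$. For matrices of equal size, $\langle\nu,w\rangle=\sum_{u,j}\nu_{uj}w_{uj}$. The matrix with rows $\lambda_u\eta$ is denoted by $\lambda\otimes\eta$. For a code $\cD$, the dual code is $\cD^\perp$, and $\cD^\ell$ is the space of matrices with $\ell$ rows, all in $\cD$. A property holds at a \emph{general} point if it holds on a nonempty Zariski open set.

\section{Problem Setup}\label{sec:setup}
We first fix our conventions for coefficients and codes, and then state the problem.

\subsection{Field extensions}
Except in Theorem~\ref{thm:mds}, $\F$ has characteristic zero and $\E/\F$ is a cyclic Galois extension of degree $m$. Let $\theta$ generate its Galois group, let $\Tr:\E\to\F$ be the trace, and let $\K$ be an algebraic closure of $\E$.

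Every $\F$--linear functional on $\E$ equals $z\mapsto\Tr(az)$ for a unique $a\in\E$. Hence any system of coordinates on $\E$ has the form $z\mapsto(\Tr(y_iz))_{i\in[m]}$ for a basis $y=(y_1,\dots,y_m)$. We call $\Tr(y_iz)$ the $i$th \emph{coefficient} of $z$. The \emph{expansion} of $c\in\E^n$ is the matrix $[c]_y=[\Tr(y_ic_j)]\in\F^{m\times n}$. For $h\in\F^{m\times n}$ we have $yh\in\E^n$ and
\begin{equation}\label{eq:pair}
\langle h,[c]_y\rangle=\Tr\langle yh,c\rangle .
\end{equation}

\subsection{Rank metric codes}
Throughout, $1\leq k\leq n\leq m$. An $\F$--subspace of $\F^{m\times n}$ of dimension $mk$ is \emph{MRD} if its nonzero elements have rank at least $n-k+1$. It is \emph{MDS} if none of its nonzero elements has $mk$ zero entries, i.e., if it is an MDS code of length $mn$ over $\F$.

\subsection{Gabidulin codes}
For $\F$--linearly independent $x_1,\dots,x_n\in\E$, the $[n,k]$ Gabidulin code $\cC$ is the row space over $\E$ of
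\begin{equation}\label{eq:moore}
\mathbf A=[\theta^{a-1}(x_j)]_{a\in[k],\,j\in[n]} .
\end{equation}
Its expansion $[\cC]_y$ is MRD for every $y$~\cite{alr}. Equivalently, no nonzero codeword is orthogonal to a $k$--dimensional subspace of $\F^n$. It follows that $\cC$ is an MDS code of length $n$ over $\E$, and that for every subspace $Q\subseteq\F^n$,
\begin{equation}\label{eq:mrd}
\dim_\E(\cC^\perp\cap\spn_\E Q)=(\dim Q-k)_+ .
\end{equation}

\subsection{Problem definition}
Given $\cZ_1,\dots,\cZ_k\subseteq[m]\times[n]$, we look for a basis $y$ and a generator matrix $\mathbf G\in\E^{k\times n}$ of a Gabidulin code such that
\begin{equation}\label{eq:zeros}
\Tr(y_i\mathbf G_{uj})=0,\qquad\forall (i,j)\in\cZ_u,\ u\in[k].
\end{equation}
A basis tailored to the code can create many extra zeros, for instance by turning the entries of one codeword into unit vectors~\cite{gf}. To single out the patterns that a general code and basis attain, we also require $[\cC]_y$ to be MDS, as the GM--MDS problem requires the code itself to be MDS.

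For nonempty $\Omega\subseteq[k]$, let $\cZ_\Omega=\bigcap_{u\in\Omega}\cZ_u$. Let $\col(\cZ)$ be the set of $j$ with $[m]\times\{j\}\subseteq\cZ$. Thus $\col(\cZ_u)$ lists the entries of row $u$ that must vanish entirely. The two conditions of interest are
\begin{align}
|\cZ_\Omega|+|\Omega|&\leq mk,&&\forall\,\varnothing\neq\Omega\subseteq[k],\label{eq:coef}\\
|\col(\cZ_\Omega)|+|\Omega|&\leq k,&&\forall\,\varnothing\neq\Omega\subseteq[k].\label{eq:entry}
\end{align}
Neither implies the other. For $k=2$ and $\cZ_1=\cZ_2$, a full column violates only~\eqref{eq:entry}, while $2m-1$ positions containing no full column violate only~\eqref{eq:coef}.

Finally, let $\cA_i=\{(u,j):(i,j)\in\cZ_u\}$ be the set of entries whose $i$th coefficient is constrained, and put
\[
\Delta=\max\{k,|\cA_1|,\dots,|\cA_m|\}\leq kn .
\]

\section{Main Results}\label{sec:main}
Our main result is that the two conditions together characterize the attainable patterns.

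\begin{theorem}\label{thm:main}
Suppose that $m\geq(k+1)k^2\Delta$. There exist an $[n,k]$ Gabidulin code $\cC$, a basis $y$ for which $[\cC]_y$ is MDS, and a generator matrix of $\cC$ satisfying~\eqref{eq:zeros}, if and only if~\eqref{eq:coef} and~\eqref{eq:entry} hold.
\end{theorem}

The hypothesis holds for all patterns when $m\geq(k+1)k^3n$. If every $\cZ_u$ has at most $s\geq1$ positions in each row of $[m]\times[n]$, then $m\geq(k+1)k^3s$ suffices, and this includes the square case $n=m$. The choice $s=k$ already allows the maximum of $mk-1$ zeros in each $\cZ_u$.

The MDS requirement by itself can be met for all $n\leq m$, and it needs neither the Gabidulin structure nor characteristic zero.

\begin{theorem}\label{thm:mds}
Let $\F$ be any field with more than $m+mk\binom{mn}{mk}$ elements, and let $\mathcal M\subseteq\F^{m\times n}$ be an MRD code of dimension $mk$. Then the matrices $g\in\mathrm{GL}_m(\F)$ for which $g\mathcal M$ is MDS form a nonempty Zariski open set. In particular, every Gabidulin code over an extension of $\F$ has an MDS expansion.
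\end{theorem}

\begin{corollary}
Let $\cC$ be an $[n,2r]$ Gabidulin code and $y$ a general basis. The $2rm$ measurements $\langle[c]_y,X\rangle$, with $c$ in an $\F$--basis of $\cC$, are injective on the matrices $X\in\F^{m\times n}$ of rank at most $r$. They are also injective on the matrices with at most $rm$ nonzero entries. Fewer $\F$--linear measurements achieve neither.
\end{corollary}
\begin{proof}
The kernel of the measurements is the dual of $[\cC]_y$. Its nonzero elements have rank greater than $2r$ by~\eqref{eq:pair} and~\eqref{eq:mrd}, and more than $2rm$ nonzero entries by Theorem~\ref{thm:mds}. Fewer measurements vanish on some nonzero matrix supported on $2r$ columns, which is a difference of two matrices supported on $r$ columns each.
\end{proof}

\subsection{Code Construction}
Identify $\E$ with $\F^m$ by any fixed basis.

\begin{tcolorbox}[colframe=black,colback=white,sharp corners,boxrule=0.45pt]
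\textbf{Inputs:} Sets $\cZ_1,\dots,\cZ_k$ satisfying~\eqref{eq:coef} and~\eqref{eq:entry}, and a finite set $S\subset\F$.

\textbf{Steps:}
\begin{itemize}
\item Draw the coordinates of $x_1,\dots,x_n$ and $y_1,\dots,y_m$ independently and uniformly from $S$, and form $\mathbf A$ as in~\eqref{eq:moore}.
\item For each $u$, write $\Tr(y_i(\mathbf T_u\mathbf A)_j)=0$, $(i,j)\in\cZ_u$, as linear equations in $\mathbf T_u\in\E^k=\F^{mk}$.
\item Append $mk-1-|\cZ_u|$ homogeneous equations whose coefficients are drawn from $S$ in the same way.
\item Let $\mathbf T_u$ be the vector of signed maximal minors of this system.
\end{itemize}

\textbf{Output:} The basis $y$ and the matrix $\mathbf G=\mathbf T\mathbf A$.
\end{tcolorbox}

By Cramer's rule the output always satisfies~\eqref{eq:zeros}.

\begin{theorem}\label{thm:alg}
Let $m\geq(k+1)k^2\Delta$. With probability at least $1-(m+n+2mk^2)/|S|$, the tuple $y$ is a basis and $\mathbf G$ generates an $[n,k]$ Gabidulin code. Requiring also that the expansion be MDS lowers this bound by at most $2mk\binom{mn}{mk}/|S|$.
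\end{theorem}

\section{More on Linear Relations Between Codewords}\label{sec:more}
Let $N\subseteq\K^{\ell\times n}$ be a subspace, whose elements we regard as linear relations between the entries of $\ell$ codewords. For a $k$--dimensional code $\cD\subseteq\K^n$, define
\begin{align*}
R(N,\cD)&=\{w\in\cD^\ell:\langle\nu,w\rangle=0\ \ \forall\nu\in N\},\\
H(N,\cD)&=N\cap(\cD^\perp)^\ell .
\end{align*}
The first space consists of the tuples that satisfy the relations. The second consists of the relations that all tuples satisfy. The pairing between $N$ and $\cD^\ell$ has rank
\[
r(N,\cD)=\dim N-\dim H(N,\cD).
\]
We call $\cD$ \emph{generic for $N$} if it maximizes this rank among all $k$--dimensional codes. Spaces given over $\F$ or $\E$ are extended to $\K$ in these definitions, which does not change any dimension.

\subsection{Codes that are generic for a space of relations}
We begin with a classical observation, which goes back at least to Flanders~\cite{fla}.

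\begin{lemma}\label{lem:pencil}
Let $B_0,B_1$ be matrices with $\rank(B_0+tB_1)\leq\rank B_0$ for infinitely many $t$. If $aB_0=0$ and $B_0b^T=0$, then $aB_1b^T=0$.
\end{lemma}
\begin{proof}
Assume $a,b\neq0$, and change bases so that $B_0=\operatorname{diag}(I_r,0)$ and $a,b$ are the $(r+1)$th unit vectors. The leading minor of order $r+1$ of $B_0+tB_1$ is the zero polynomial, and its coefficient of $t$ is $aB_1b^T$.
\end{proof}

\begin{lemma}\label{lem:rankone}
Let $\cD$ be generic for $N$, with $H(N,\cD)\neq0$. Suppose that every $\ell-1$ rows of some $w\in R(N,\cD)$ are independent. Then there is a unique $\lambda$ with $\lambda_1=1$ and $\sum_u\lambda_uw_u=0$. It has no zero entry, and $H(N,\cD)=\lambda\otimes P$ for a subspace $P\subseteq\cD^\perp$.
\end{lemma}
\begin{proof}
Let $U\in\K^{n\times n}$. When $I+tU$ is invertible, the bilinear form $\langle\nu,w'(I+tU)\rangle$ on $N\times\cD^\ell$ has rank $r(N,\cD(I+tU))\leq r(N,\cD)$. By Lemma~\ref{lem:pencil}, $\langle h,wU\rangle=0$ for all $h\in H(N,\cD)$ and all $U$. Hence $h^Tw=0$, so each column of $h$ is a dependence among the rows of $w$. Since any $\ell-1$ rows are independent, a nonzero dependence has no zero entry and is unique up to a scalar.
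\end{proof}

\subsection{Gabidulin codes are generic for sparse relations}
A relation with coefficients in $\F$ is preserved by $\theta$. This lets a single Gabidulin code be generic for infinitely many spaces $N$ at once.

\begin{lemma}\label{lem:generic}
Let $\lfloor m/k\rfloor>k^2\Delta$. There is a nonzero polynomial $f$ over $\mathbb Q$ in $mn$ variables with the following property. Let $x_1,\dots,x_n$ be $\F$--linearly independent, and let $\mathbf M=[\theta^{a-1}(x_j)]_{a\in[m],j\in[n]}$. If $f(\mathbf M)\neq0$, then $\cC$ is generic for every $N\subseteq\F^{\ell\times n}$, $\ell\leq k$, that is spanned by matrices with at most $\Delta$ nonzero entries.
\end{lemma}
\begin{proof}
Suppose that $\cC$ is not generic for such an $N$. Then some $r\leq k^2$ of the spanning matrices, say $\nu_1,\dots,\nu_r$, give functionals that are independent on some $\cD^\ell$ but dependent on $\cC^\ell$. Let $t\in\F^p$ list their nonzero entries, so that $p\leq k^2\Delta$.

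For a $k\times n$ matrix $X$, form the $r\times k\ell$ matrix whose row $s$ lists the entries of $\nu_sX^T$. One of its $r\times r$ minors, $\Phi(t,X)$, is nonzero as a polynomial in $X$ but vanishes at $X=\mathbf A$. As a polynomial in $(t,X)$, this minor has integer coefficients, and only finitely many such $\Phi$ can occur.

Put $e=\lfloor m/k\rfloor$. Since $\theta$ fixes $t$, the polynomial $\Phi(t,\cdot)$ vanishes at $\mathbf A,\theta^k(\mathbf A),\dots,\theta^{(e-1)k}(\mathbf A)$. These are disjoint blocks of rows of $\mathbf M$. On the other hand, the tuples $(t,X_1,\dots,X_e)$ over $\K$ with $\Phi(t,\cdot)\neq0$ and $\Phi(t,X_a)=0$ for all $a$ form a variety of dimension at most
\[
p+e(kn-1)<ekn .
\]
Its projection to $(X_1,\dots,X_e)$ therefore lies in a hypersurface defined over $\mathbb Q$. Let $f$ be the product, over all $\Phi$, of the equations of these hypersurfaces.
\end{proof}

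\subsection{When the dependence has coefficients in $\F$}
In Lemma~\ref{lem:rankone}, the vector $\lambda$ may vary with the code. The next lemma gives a condition on the supports in $N$ that prevents this.

\begin{lemma}\label{lem:rigid}
Let $N\subseteq\F^{\ell\times n}$, and let $J_1,\dots,J_\ell\subseteq[n]$ have size at most $k$. Assume that whenever $\nu\in N$ has a zero row, each $\nu_u$ is supported on $J_u$. If a Gabidulin code $\cC$ satisfies the hypotheses of Lemma~\ref{lem:rankone}, then $\lambda\in\F^\ell$.
\end{lemma}
\begin{proof}
The codes that are generic for $N$ form an open subset of the Grassmannian, over which $R(N,\cD)$ and $H(N,\cD)$ are vector bundles. Hence the codes satisfying the hypotheses of Lemma~\ref{lem:rankone} form an open set $\mathcal U$, which contains $\cC$. For $\cD\in\mathcal U$, write $H(N,\cD)=\lambda(\cD)\otimes P(\cD)$. Let $Y\subseteq\K^n$ be the closure of the union of the spaces $P(\cD)$. This union is the image of the bundle $H$ under projection to the first row, so $Y$ is an irreducible cone.

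\emph{The vector $\lambda$ as a function on $Y$.}
Fix $0\neq\eta_0\in P(\cC)$. It lies in $\cC^\perp$, so it has at least $k+1$ nonzero entries. For each $u$, choose $j_u\notin J_u$ in its support, and put $p_u(\eta)=\eta_{j_u}$. For $v\neq u$, the functional $\nu\mapsto\nu_{uj_u}$ on $N$ vanishes whenever $\nu_v=0$. It therefore equals $a_{uv}(\nu_v)$ for a linear form $a_{uv}$. Thus
\[
\lambda_u(\cD)\,p_u(\eta)=\lambda_v(\cD)\,a_{uv}(\eta),\qquad\forall\eta\in P(\cD).
\]
Let $Y^\circ\subseteq Y$ be the open set on which no $p_u$ vanishes. It contains $\eta_0$. Put $\Lambda_1=1$ and $\Lambda_u=a_{u1}/p_u$ for $u>1$. Then $\Lambda(\eta)=\lambda(\cD)$ for $\eta\in P(\cD)\cap Y^\circ$. Such points are dense in $Y$, so on all of $Y^\circ$,
\begin{equation}\label{eq:Lambda}
\Lambda(\eta)\otimes\eta\in N,\qquad a_{u1}a_{1u}=p_1p_u\quad(u>1).
\end{equation}

\emph{The cone $Y$ is a linear space.}
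By~\eqref{eq:Lambda}, every $\cD\in\mathcal U$ satisfies
\[
Y^\circ\cap\cD^\perp\subseteq P(\cD)\subseteq Y\cap\cD^\perp .
\]
In particular, a general subspace $\cD^\perp$ of codimension $k$ meets $Y$ nontrivially, so $\dim Y\geq k+1$. Every component of $Y\cap\cD^\perp$ has dimension at least $\dim Y-k$, while for general $\cD$ the set $(Y\setminus Y^\circ)\cap\cD^\perp$ has smaller dimension. Hence $Y^\circ\cap\cD^\perp$ is dense in $Y\cap\cD^\perp$, and the latter equals the linear space $P(\cD)$. Cutting further, a general subspace of codimension $\dim Y-1$ meets $Y$ in a single line. So the projective variety defined by $Y$ has degree one, and $Y$ is linear~\cite[Lect.~18]{har}.

\emph{The function $\Lambda$ is constant.}
Apply unique factorization of polynomials on $Y$ to~\eqref{eq:Lambda}. Each $\Lambda_u$ is either constant, or a multiple of $p_1/p_u$ with $p_u$ not proportional to $p_1$ on $Y$. Suppose that the second case occurs, and let $Y_1=Y\cap\{p_1=0\}$. At a general point of $Y_1$, the function $\Lambda$ is regular and takes a fixed value $\lambda'$, which has $\lambda'_1=1$ and at least one zero entry. By continuity, $\lambda'\otimes Y_1\subseteq N$.

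Since $\dim Y_1\geq k$, a general $\cD\in\mathcal U$ has no nonzero word orthogonal to $Y_1$. Therefore $\sum_u\lambda'_uw_u=0$ for all $w\in R(N,\cD)$. This is a dependence among fewer than $\ell$ rows, contrary to $\cD\in\mathcal U$.

Hence $\Lambda$ is constant, and $\lambda(\cC)=\Lambda(\eta_0)=\lambda(\cD)$ for general $\cD$. As $\F$ is infinite, we may take $\cD$ to be defined over $\F$. Then $H(N,\cD)$ contains a nonzero matrix over $\F$, so $\lambda(\cD)\in\F^\ell$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:mds} and~\ref{thm:alg}}\label{sec:proofs}
We start with Theorem~\ref{thm:mds}, on which the other two rely.

\subsection{Proof of Theorem~\ref{thm:mds}}
For a set $\cZ$ of $mk$ positions, let $D_\cZ(g)$ be the determinant of the map $\mathcal M\to\F^\cZ$, $w\mapsto(gw)|_\cZ$. It has degree at most $mk$ in $g$. By the Schwartz--Zippel lemma, applied to $\det g\cdot\prod_\cZ D_\cZ(g)$, it suffices to show that each $D_\cZ$ is a nonzero polynomial.

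For this we may assume that $\F$ is infinite, because $\mathcal M$ remains MRD over $\F(t)$. Indeed, a nonzero word can be scaled so that its coordinates in a basis of $\mathcal M$ are polynomials not all divisible by $t$, and setting $t=0$ does not increase its rank.

Suppose that $D_\cZ=0$. Choose an invertible $g$ for which the map has the largest rank, and replace $\mathcal M$ by $g\mathcal M$. There is a nonzero $w\in\mathcal M$ that vanishes on $\cZ$, and a nonzero $h$ supported on $\cZ$ that is orthogonal to $\mathcal M$. Lemma~\ref{lem:pencil}, applied along $g=I+tU$, gives $\langle h,Uw\rangle=0$ for all $U\in\F^{m\times m}$. Hence $hw^T=0$, and
\[
\rank h\leq n-\rank w<k .
\]
Write $h=h'V$, where $V\in\F^{k\times n}$ has rank $k$. The map $w'\mapsto w'V^T$ from $\mathcal M$ to $\F^{m\times k}$ is injective by the MRD property, hence bijective. Since $\langle h',w'V^T\rangle=\langle h,w'\rangle=0$ for all $w'\in\mathcal M$, we get $h'=0$, a contradiction. \hfill\qed

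\subsection{Proof of Theorem~\ref{thm:main}}
Let $\cC_y(\cZ)$ be the $\F$--space of codewords whose expansion vanishes on $\cZ$. If $[\cC]_y$ is MDS, this space has dimension $(mk-|\cZ|)_+$. The rows of $\mathbf G$ indexed by $\Omega$ are $\F$--independent and lie in $\cC_y(\cZ_\Omega)$, which gives~\eqref{eq:coef}. They are also $\E$--independent and vanish on $\col(\cZ_\Omega)$, which gives~\eqref{eq:entry}.

For the converse, we assume that the rows are dependent for every basis, and we differentiate this dependence. The idea of differentiating a dependence that persists is familiar from Terracini's lemma and from scene analysis~\cite{whi}.

\medskip\noindent\emph{Choice of the code.}
We use two results of~\cite{yrh}. Let the coordinates of $x_1,\dots,x_n$ be drawn uniformly from a finite set $S\subset\F$. By~\eqref{eq:entry} and~\cite[Thm.~2]{yrh}, with probability at least $1-(n+k(k-1))/|S|$ they define a Gabidulin code with a generator matrix $\mathbf G'$ whose row $u$ vanishes on $\col(\cZ_u)$ for all $u$. By~\cite[Lem.~3]{yrh}, the polynomial $f$ of Lemma~\ref{lem:generic} satisfies $f(\mathbf M)\neq0$ with probability at least $1-\deg f/|S|$. Taking $S$ large, we obtain a code $\cC$ with both properties. It stays fixed from now on.

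\medskip\noindent\emph{A minimal dependence.}
Consider all tuples $(y,w_1,\dots,w_k)$ with $[\cC]_y$ MDS and $w_u\in\cC_y(\cZ_u)$. Extend each $\cZ_u$ to a set of $mk$ positions. Then $w_u$ is a rational function of $y$ and of its coefficients at the added positions, which are arbitrary. By Theorem~\ref{thm:mds}, the tuples are thus parametrized by a nonempty open subset of an affine space over $\F$.

Suppose, for a contradiction, that $w_1,\dots,w_k$ are always dependent over $\E$. Let $\Omega$ be a minimal set of rows that are always dependent, say $\Omega=[\ell]$. Since $\cC_y(\cZ_u)\neq0$, we have $\ell\geq2$. Discard the other rows, also from the sets $\cA_i$, and write $w\in\cC^\ell$ for the remaining ones. Define
\[
N_i=\{\nu\in\F^{\ell\times n}:\operatorname{supp}\nu\subseteq\cA_i,\ \langle\nu,w\rangle=0\}.
\]
On a nonempty open set of parameters, every $\ell-1$ rows of $w$ are independent and each $\dim N_i$ is constant. On this set, the vector $\lambda\in\E^\ell$ given by
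\begin{equation}\label{eq:dep}
\textstyle\sum_u\lambda_uw_u=0,\qquad\lambda_1=1,
\end{equation}
has no zero entry and is a rational function of the parameters. Moreover, every element of $N_i$ at a given point extends to a rational family of elements of $N_i$ near that point. Fix a point of this set, with $\lambda\notin\F^\ell$ if there is such a point.

Dots denote formal derivatives at this point, in an arbitrary direction of the parameter space. The pairs $(\dot y,\dot w)\in\E^m\times\cC^\ell$ that occur are exactly the solutions of
\begin{equation}\label{eq:tangent}
\Tr(\dot y_iw_{uj})+\Tr(y_i\dot w_{uj})=0,\qquad\forall(i,j)\in\cZ_u .
\end{equation}
Indeed, they satisfy~\eqref{eq:tangent}, and by the MDS property a solution is determined by $\dot y$ and the coefficients of $\dot w$ at the added positions, both of which can be chosen freely.

\medskip\noindent\emph{Step 1: Producing relations.}
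Let $\varphi_1,\dots,\varphi_\ell$ be $\F$--linear functionals on $\cC$ such that $\sum_u\varphi_u(\dot w_u)=0$ in every direction. Taking $\dot y=0$ shows that $\varphi_u$ vanishes on $\cC_y(\cZ_u)$. Hence $\varphi_u(c)=\langle h^u,[c]_y\rangle$ for a unique $h^u\in\F^{m\times n}$ supported on $\cZ_u$. By~\eqref{eq:tangent},
\[
0=\sum_u\varphi_u(\dot w_u)=-\sum_i\Tr\Big(\dot y_i\sum_{u,j}h^u_{ij}w_{uj}\Big).
\]
Since $\dot y$ is arbitrary, $[h^u_{ij}]_{u,j}\in N_i$ for each $i$. Multiplying by $y_i$ and summing over $i$, we obtain
\begin{equation}\label{eq:rows}
[\,yh^u\,]_{u\in[\ell]}\in\spn_\E(N_1+\dots+N_m).
\end{equation}

\medskip\noindent\emph{Step 2: Condition~\eqref{eq:coef} implies $\lambda\notin\F^\ell$.}
Otherwise $\lambda\in\F^\ell$ on the whole open set, so $\dot\lambda\in\F^\ell$. Differentiating~\eqref{eq:dep} shows that $\sum_u\lambda_u\dot w_u$ lies in $\spn_\F\{w_1,\dots,w_\ell\}$, which has dimension $\ell-1$. Let $\varphi$ be an $\F$--linear functional on $\cC$ that vanishes on this span. Step~1 applies to $\varphi_u=\lambda_u\varphi$. Write the resulting matrices as $\lambda_uh^u$, so that $h^u$ represents $\varphi$ and is supported on $\cZ_u$.

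Let $N'=\sum_iN_i+\lambda\otimes\F^n$. Then $w\in R(N',\cC)$, and $\cC$ is generic for $N'$ by Lemma~\ref{lem:generic}, since $\ell\leq\Delta$. By~\eqref{eq:rows}, the matrix with rows $\lambda_uy(h^u-h^1)$ lies in $\spn_\E N'$. Its rows lie in $\cC^\perp$ by~\eqref{eq:pair} and the $\E$--linearity of $\cC$. So it belongs to $H(N',\cC)$. Its first row is zero, and hence it is zero by Lemma~\ref{lem:rankone}.

Thus $h^1=\dots=h^\ell$ is supported on $\cZ_\Omega$. The linear map $\varphi\mapsto h^1$ is injective, so $|\cZ_\Omega|\geq mk-\ell+1$. This contradicts~\eqref{eq:coef}.

\medskip
From now on let $N=\sum_iN_i$ and $H=H(N,\cC)$. Again $w\in R(N,\cC)$, and $\cC$ is generic for $N$. The next two steps verify the remaining hypotheses of Lemma~\ref{lem:rigid}.

\medskip\noindent\emph{Step 3: Condition~\eqref{eq:entry} implies $H\neq0$.}
Let $W=\spn_\E\{w_1,\dots,w_\ell\}$, which has dimension $\ell-1$. Differentiating~\eqref{eq:dep} gives $\sum_u\lambda_u\dot w_u\in W$. So for every $\E$--linear $\psi:\cC\to\E$ that vanishes on $W$, Step~1 applies to $\varphi_u(c)=\Tr(\lambda_u\psi(c))$. It yields a matrix $\gamma(\psi)\in\spn_\E N$ with
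\begin{align}
\langle\gamma(\psi)_u,c\rangle&=\lambda_u\psi(c),\qquad\forall c\in\cC,\label{eq:g1}\\
\gamma(\psi)_{uj}&\in\spn_\F\{y_i:(i,j)\in\cZ_u\}.\label{eq:g2}
\end{align}
Here~\eqref{eq:g1} holds because its two sides are $\E$--linear in $c$ and have the same trace.

By~\eqref{eq:g1}, $\gamma(\beta\psi)-\beta\gamma(\psi)\in H$ for all $\beta\in\E$. Suppose that $H=0$. Then the span in~\eqref{eq:g2} contains $\E\cdot\gamma(\psi)_{uj}$, so $\gamma(\psi)_{uj}=0$ unless $j\in\col(\cZ_u)$. By~\eqref{eq:g1}, $\psi(\mathbf G'_u)=0$. This holds for every $\psi$ that vanishes on $W$, so $W$ contains the $\ell$ independent words $\mathbf G'_1,\dots,\mathbf G'_\ell$. This is impossible.

\medskip\noindent\emph{Step 4: The supports in $N$.}
Let $z_{uj}$ be the number of positions of $\cZ_u$ in column $j$. Put
\[
\mu=k^2\Delta,\qquad J_u=\{j:z_{uj}\geq m-\mu\}.
\]
Since $m\geq(k+1)\mu$, we have $(k+1)(m-\mu)\geq mk>|\cZ_u|$. Hence $|J_u|\leq k$.

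We estimate in two ways the $\F$--codimension in $\cC^\ell$ of the space of all $\dot w$. The system~\eqref{eq:tangent} can be solved for $\dot y_i$ exactly when $\Tr(y_i\langle\nu,\dot w\rangle)=0$ for all $\nu\in N_i$. So the codimension is at most $\sum_i\dim N_i$.

Next, let $r=r(N,\cC)\leq k^2$, and choose $\nu_1,\dots,\nu_r\in\bigcup_iN_i$ that map $\cC^\ell$ onto $\E^r$. Differentiating $\langle\nu_s,w\rangle=0$ gives $\langle\nu_s,\dot w\rangle=-\langle\dot\nu_s,w\rangle$. This lies in the $\F$--span of at most $\Delta$ fixed entries of $w$. So the codimension is at least $r(m-\Delta)$, and
\begin{equation}\label{eq:count}
\textstyle mr-\sum_i\dim N_i\leq r\Delta\leq\mu .
\end{equation}

Now order the rows and the columns in any way, and order $[\ell]\times[n]$ lexicographically, rows first. Let $I$ be the set of first nonzero positions of the nonzero elements of $N$, and let $I_u=\{j:(u,j)\in I\}$. Then $|I|=\dim N$ and $\dim N_i\leq|I\cap\cA_i|$, so
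\begin{equation}\label{eq:load}
\textstyle\sum_i\dim N_i\leq\sum_{(u,j)\in I}z_{uj}.
\end{equation}

Scale the position in the $a$th row and $b$th column by $t^{an+b}$. For $t\neq0$, the pairing of the scaled space with $\cC^\ell$ has the same rank as the pairing of $N$ with a column scaling of $\cC^\ell$. This rank is at most $r$, because $\cC$ is generic for $N$. Divide each element of a scaled echelon basis of $N$ by its lowest power of $t$, and set $t=0$. The result spans the space of all matrices supported on $I$. Rank cannot increase under this specialization, and $\cC$ is MDS over $\E$, so
\[
\textstyle r\geq r_I:=\sum_u\min(|I_u|,k).
\]

Put $d_u=m\min(|I_u|,k)-\sum_{j\in I_u}z_{uj}$. It is nonnegative, since $z_{uj}\leq m$ and $|\cZ_u|<mk$. By~\eqref{eq:count} and~\eqref{eq:load},
\[
\textstyle m(r-r_I)+\sum_ud_u\leq\mu<m .
\]
Therefore $d_u\leq\mu$ for all $u$, and $r=r_I$. The latter says that
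\begin{equation}\label{eq:dimH}
\textstyle\dim H=\sum_u(|I_u|-k)_+ .
\end{equation}

Let $v$ be the first row in our order, and let $Q\subseteq\F^n$ be the projection of $N$ to that row, so that $\dim Q=|I_v|$. By Lemma~\ref{lem:rankone}, this projection is injective on $H$. Hence $\dim H\leq(|I_v|-k)_+$ by~\eqref{eq:mrd}. Comparing with~\eqref{eq:dimH}, we get $|I_u|\leq k$ for all $u\neq v$. For these rows, $d_u=\sum_{j\in I_u}(m-z_{uj})\leq\mu$, and so $I_u\subseteq J_u$.

Finally, let $\nu\in N$ have $\nu_v=0$ and $\nu_{uj}\neq0$. Choose the order so that the rows begin with $v,u$ and the columns begin with $j$. Then $(u,j)$ is the first nonzero position of $\nu$, so $j\in I_u\subseteq J_u$.

\medskip
By Steps~3 and~4, Lemma~\ref{lem:rigid} applies and gives $\lambda\in\F^\ell$, which contradicts Step~2. Hence, for some $y$ with $[\cC]_y$ MDS, there are $\E$--independent words $w_u\in\cC_y(\cZ_u)$, $u\in[k]$. They are the rows of the required matrix $\mathbf G$. \hfill\qed

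\subsection{Proof of Theorem~\ref{thm:alg}}
The coefficients of each linear system have degree at most two in the random variables. Hence $\det\mathbf T$ is a polynomial over $\E$ of degree at most $2k(mk-1)$ in these variables. To see that it is nonzero, take $x$, $y$ and $\mathbf G$ from Theorem~\ref{thm:main}. The equations indexed by $\cZ_u$ are independent by the MDS property. Choose the appended equations so that only the $\F$--multiples of $\mathbf G_u$ remain as solutions. Then $\mathbf T_u\mathbf A$ is a nonzero multiple of $\mathbf G_u$, so $\det\mathbf T\neq0$.

The independence of the $x_j$ and of the $y_i$ is ensured by nonzero determinants of degrees $n$ and $m$. The MDS property is ensured by $\binom{mn}{mk}$ determinants of degree at most $2mk$, which are nonzero by Theorem~\ref{thm:mds}. The Schwartz--Zippel lemma gives both bounds. \hfill\qed

\begin{thebibliography}{99}
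\bibitem{del} P.~Delsarte, ``Bilinear forms over a finite field, with applications to coding theory,'' \emph{J. Combin. Theory Ser. A}, vol.~25, 1978.
\bibitem{gab} E.~M. Gabidulin, ``Theory of codes with maximum rank distance,'' \emph{Probl. Peredachi Inf.}, vol.~21, 1985.
\bibitem{alr} D.~Augot, P.~Loidreau, and G.~Robert, ``Generalized Gabidulin codes over fields of any characteristic,'' \emph{Des. Codes Cryptogr.}, vol.~86, 2018.
\bibitem{dau} S.~H. Dau, W.~Song, and C.~Yuen, ``On the existence of MDS codes over small fields with constrained generator matrices,'' in \emph{Proc. ISIT}, 2014.
\bibitem{lov} S.~Lovett, ``MDS matrices over small fields: A proof of the GM-MDS conjecture,'' in \emph{Proc. FOCS}, 2018.
\bibitem{yh1} H.~Yildiz and B.~Hassibi, ``Optimum linear codes with support-constrained generator matrices over small fields,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
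\bibitem{yh2} H.~Yildiz and B.~Hassibi, ``Gabidulin codes with support constrained generator matrices,'' arXiv:1903.09360.
\bibitem{yrh} H.~Yildiz, N.~Raviv, and B.~Hassibi, ``Support constrained generator matrices of Gabidulin codes in characteristic zero,'' arXiv:2004.14430.
\bibitem{bdg} J.~Brakensiek, M.~Dhar, and S.~Gopi, ``Generalized GM-MDS: Polynomial codes are higher order MDS,'' arXiv:2310.12888.
\bibitem{gxyz} Z.~Guo, C.~Xing, C.~Yuan, and Z.~Zhang, ``Random Gabidulin codes achieve list decoding capacity in the rank metric,'' arXiv:2404.13230.
\bibitem{zul} F.~Zullo, ``Random puncturings of MRD codes and the ultimate GM-MRD conjecture,'' arXiv:2612.18372.
\bibitem{gf} W.~Guo and F.-W. Fu, ``Two public-key cryptosystems based on expanded Gabidulin codes,'' arXiv:2107.01610.
\bibitem{mpb} S.~M\"uelich, S.~Puchinger, and M.~Bossert, ``Low-rank matrix recovery using Gabidulin codes in characteristic zero,'' arXiv:1604.04397.
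\bibitem{fla} H.~Flanders, ``On spaces of linear transformations with bounded rank,'' \emph{J. London Math. Soc.}, vol.~37, 1962.
\bibitem{har} J.~Harris, \emph{Algebraic Geometry: A First Course}. Springer, 1992.
\bibitem{whi} W.~Whiteley, ``A matroid on hypergraphs, with applications in scene analysis and geometry,'' \emph{Discrete Comput. Geom.}, vol.~4, 1989.
\end{thebibliography}

\end{document}
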